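\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\hat{\mathcal{R}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hB}{\hat{\mathcal{B}}}
\newcommand{\KL}{D_{KL}}

\begin{document}

\title{Removing the Critic's Range from Generalization Bounds for Variational Estimates of Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational estimators of mutual information maximize an empirical lower bound over a class of critics. For critics bounded by $M$, Sreekar, Tiwari and Namboodiri bounded the generalization error of the TUBA and Donsker--Varadhan objectives by a Rademacher complexity multiplied by $e^M$ or $e^{2M}$. We prove two-sided bounds that need no bound on the critics and no moment of their exponentials beyond the first. The exponential factor is replaced by a quantity that belongs to the individual critic. In particular, the share of the empirical partition function that can be due to overestimation is $O\big((B+\sqrt{\log(1/\delta)})/\sqrt{\mathrm{ESS}}\big)$, simultaneously for all critics. Here $\mathrm{ESS}$ is the critic's observed effective sample size, and $B$ is a weighted Rademacher complexity, which is at most the radius for a ball in an RKHS with normalized kernel. No logarithmic factor is lost, and matching lower bounds hold around every base critic and every atomless product of marginals. The proof rests on a contraction principle for the exponential function in which the Lipschitz constant is replaced by a root mean square.
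\end{abstract}

\section{Introduction}
The mutual information (MI) of two random variables $X$ and $Y$ is
\[
I(X;Y)=\int\log\frac{dP}{dQ}\,dP ,
\]
where $P$ is their joint distribution and $Q=P_X\otimes P_Y$ is the product of the marginals. It serves as a training objective in representation learning and generative modeling, where it has to be estimated from samples. Variational estimators do so by training a function $f(x,y)$, the critic, to maximize an empirical lower bound \cite{nwj,mine,poole}. These bounds contain the partition function $\E_Q[e^f]$, whose estimate is the main source of instability \cite{song}.

Sreekar, Tiwari and Namboodiri \cite{source} related this instability to the complexity of the hypothesis space $\F$ of the critic. Their main theorem assumes $|f|\le M$. It bounds the generalization error by the empirical Rademacher complexity of $\F$ and a confidence term, both multiplied by $e^M$ or $e^{2M}$. Some exponential dependence is unavoidable in the worst case \cite{ms}. However, their bound charges every critic for the largest value that any critic takes anywhere. It also says nothing about unbounded critics, such as the optimal critic for Gaussian data.

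We show that each critic can be charged only for its own distribution of weights $e^f$. The price of uniformity over $\F$ is that the number $m$ of samples from $Q$ is divided by a constant multiple of $B^2+\log(1/\delta)$. In the direction studied in \cite{source}, the resulting bound is computable from the sample once $B$ is known. We also bound the opposite direction, in which the estimate of MI is too large, and give lower bounds for both.

The factor $e^M$ enters \cite{source} through the contraction inequality, as the Lipschitz constant of the exponential. Our main tool replaces that step. For every $A\subset\R^N$ and independent random signs $\sigma_i$,
\[
\E\sup_{f\in A}\frac{\sum_i\sigma_ie^{f_i}}{(\sum_ie^{2f_i})^{1/2}}
\le c\sup_{\|\alpha\|_2\le1}\E\sup_{f\in A}\sum_i\sigma_i\alpha_if_i ,
\]
with a universal constant $c$.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} introduces the quantities in our bounds. Section \ref{sec:theory} states the results, and Section \ref{sec:examples} works out examples. The theorems are proved in the Appendix.

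\section{Related Work}\label{sec:related}
\subsection{Mutual Information Estimation}
Nguyen \emph{et al.} \cite{nwj} and Belghazi \emph{et al.} \cite{mine} introduced the NWJ and MINE estimators. Poole \emph{et al.} \cite{poole} placed them in the TUBA family. Song and Ermon \cite{song} showed that their variance can be exponential in the MI, and proposed the clipped estimator SMILE. McAllester and Stratos \cite{ms} pointed out that the sample bound for MINE must be exponential in $M$.

Finite-sample guarantees later than \cite{source} include those of Sreekumar and Goldfeld \cite{sg} for shallow networks with bounded parameters. Kim \emph{et al.} \cite{kim} treat the R\'enyi version of the objective. Their rate is optimal in the dimension and the sample size up to logarithms, with a constant exponential in $M$. The bounds of Lee \emph{et al.} \cite{lee} for the entropic risk also carry the Lipschitz constant of the exponential. For one fixed weight function, Chatterjee and Diaconis \cite{cd} showed that the sample size needed in importance sampling is governed by the tail of the weights under the tilted law. Our bounds have this form and are uniform over a class.

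\subsection{Uniform Deviation Bounds}
Localized and self-normalized bounds \cite{bbm,panchenko} adapt to the variance of each function. They require the complexity of the class $\{e^f\}$, so they leave open the passage from $f$ to $e^f$. Bounds through combinatorial dimensions or sup-norm covering numbers \cite{mp,cgm,cms} can make this passage, but they introduce the dimension or logarithms of the sample size. The closest statement to our contraction principle is the lemma of Srebro \emph{et al.} \cite{sst} for smooth losses. It replaces the Lipschitz constant by an average quantity, keeps the smoothness constant, and loses a power of $\log m$. For linear classes in Hilbert space, Gaussian perturbation gives dimension-free bounds for truncated means \cite{cg}. To our knowledge, no earlier result removes both the range and the logarithms for a general class controlled by Rademacher averages.

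Our proof borrows the relation between sequential prediction risk and metric entropy from Haussler and Opper \cite{ho} and Yang and Barron \cite{yb}. It also uses the classical ghost sample argument of Vapnik and Chervonenkis.

\section{Preliminary}\label{sec:prelim}
We write $z=(x,y)$ and $\mu g=\int g\,d\mu$. The letters $c,c_0,c_1,\dots$ denote universal constants, and $c$ may change between occurrences. All critics satisfy $P|f|<\infty$ and $Qe^f<\infty$. To avoid questions of measurability, classes are countable, or separable so that suprema reduce to a countable subclass.

\subsection{Variational Lower Bounds of Mutual Information}
For a critic $f$ and a baseline $a>0$, both
\[
I_{TUBA}(f)=Pf-\frac{Qe^f}{a}-\log a+1
\qquad\text{and}\qquad
I_{DV}(f)=Pf-\log Qe^f
\]
are at most $I(X;Y)$. As in \cite{source}, we observe $n$ i.i.d.\ samples from $P$ and $m$ i.i.d.\ samples $z_1,\dots,z_m$ from $Q$. Substituting their empirical distributions $P_n$ and $Q_m$ gives $\hat I_{TUBA}$ and $\hat I_{DV}$. With $D(f)=\log(Q_me^f/Qe^f)$, the errors are
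\begin{equation}\label{eq:errors}
I_{TUBA}(f)-\hat I_{TUBA}(f)=(P-P_n)f+\frac{Q_me^f-Qe^f}{a},\qquad
I_{DV}(f)-\hat I_{DV}(f)=(P-P_n)f+D(f).
\end{equation}
The first term involves no exponential, and we denote its supremum by $\beta=\sup_{f\in\F}|(P-P_n)f|$. Symmetrization bounds $\E\beta$ by twice the Rademacher average of $\F\cup-\F$. If $|f|\le M$, the standard bound $\beta\le2\Rad_n(\F)+3M\sqrt{2\log(3/\delta)/n}$ holds with probability at least $1-\delta$. Here $\Rad_n(\F)$ is the empirical Rademacher average, the mean of $\sup_fn^{-1}\sum_i\sigma_if(x_i,y_i)$ over the signs. Our subject is the second term in (\ref{eq:errors}).

\subsection{Weighted Rademacher Complexity}
For a nonempty set $A\subset\R^N$, let
\[
\cB(A)=\sup_{\|\alpha\|_2\le1}\E\sup_{f\in A}\sum_{i=1}^N\sigma_i\alpha_if_i .
\]
Let $\hB$ be the value of $\cB$ on $\{(f(z_1),\dots,f(z_m)):f\in\F\}$. Equal weights give $\sqrt m\,\Rad_m(\F)\le\hB$. The usual upper estimates of $\sqrt m\,\Rad_m$ also hold for $\hB$. For a kernel class with a fixed feature map $\phi$ and any offset $f_0$, the Cauchy--Schwarz inequality gives
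\begin{equation}\label{eq:kernel}
\F\subset\{f_0+\langle w,\phi\rangle:\|w\|_2\le W\}\quad\Longrightarrow\quad\hB\le W\max_i\|\phi(z_i)\|_2 .
\end{equation}
More generally, if $\Rad_j(\F)\le W/\sqrt j$ on every sequence of $j$ points and for every $j$, then $\hB\le\sqrt2\,W$ (Lemma \ref{lem:basic}). This covers norm-bounded neural networks on bounded inputs \cite{grs}.

\subsection{Concentration of the Weights}
For a probability measure $\mu$ and $\gamma>0$, put $h=e^f/\mu e^f$ and
\begin{equation}\label{eq:omega}
\omega_\mu(f,\gamma)=\max\{\mu(hv):\ 0\le v\le1,\ \mu v^2\le\gamma^2\}.
\end{equation}
This is the largest share of the partition function carried by a fractional set of size $\gamma^2$. It is the $K$-functional between $L_1(\mu)$ and $L_2(\mu)$, which is familiar from the study of independent sums \cite{klass,mont}. It lies in $(0,1]$, and it is less than $1$ when $\gamma<1$. Also $\omega_\mu(f,s\gamma)\le s\,\omega_\mu(f,\gamma)$ for $s\ge1$. H\"older's inequality gives
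\begin{equation}\label{eq:holder}
\omega_\mu(f,\gamma)\le\gamma^{2(p-1)/p}(\mu h^p)^{1/p},\qquad1<p\le2 .
\end{equation}
For $p=2$ and $\mu=Q_m$, this reads
\begin{equation}\label{eq:ess}
\omega_{Q_m}(f,\gamma)\le\frac{\gamma\sqrt m}{\sqrt{\mathrm{ESS}(f)}},\qquad
\mathrm{ESS}(f)=\frac{(\sum_ie^{f(z_i)})^2}{\sum_ie^{2f(z_i)}} ,
\end{equation}
where $\mathrm{ESS}$ is the usual effective sample size of importance sampling.

\section{Theory \& Our Approach}\label{sec:theory}
\subsection{Theoretical Guarantees}
We first state the generalization bounds, then the inequality behind them, and then the lower bounds.

\begin{theorem}[Generalization Error Bounds]\label{th:main}
Let $0<\delta\le1/30$, let $B$ satisfy $\Pr(\hB>B)\le\delta$, and fix
\[
\gamma\ge c_0\,\frac{B+\sqrt{\log(1/\delta)}}{\sqrt m}.
\]
With probability at least $1-2\delta$, simultaneously for all $f\in\F$ and all $a>0$,
\begin{align}
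-\beta-\frac{Qe^f}{a}\,\omega_Q(f,10\gamma)&\le I_{TUBA}(f)-\hat I_{TUBA}(f)\le\beta+\frac{Q_me^f}{a}\,\omega_{Q_m}(f,\gamma),\label{eq:tuba}\\
-\beta+\log\big(1-\omega_Q(f,10\gamma)\big)&\le I_{DV}(f)-\hat I_{DV}(f)\le\beta-\log\big(1-\omega_{Q_m}(f,\gamma)\big).\label{eq:dv}
\end{align}
\end{theorem}

The upper bounds concern the quantities bounded in \cite[Theorem 2]{source}. Take the smallest permitted $\gamma$. By (\ref{eq:ess}), every critic with $\mathrm{ESS}(f)\ge4m\gamma^2$ satisfies
\[
I_{DV}(f)-\hat I_{DV}(f)\le\beta+2c_0\,\frac{B+\sqrt{\log(1/\delta)}}{\sqrt{\mathrm{ESS}(f)}} .
\]
Since $f$ and $a$ may depend on the data, the theorem covers the moving-average baseline of MINE and critics trained with the JS objective. The lower bounds in (\ref{eq:tuba}) and (\ref{eq:dv}) have to involve $Q$, because a sample cannot reveal a large weight on an event that it missed \cite{ms}.

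For bounded critics, the theorem gives the following worst-case rates.

\begin{corollary}\label{cor:bounded}
If $|f|\le M$ for all $f\in\F$, then on the event of Theorem \ref{th:main},
\begin{gather*}
|I_{TUBA}(f)-\hat I_{TUBA}(f)|\le\beta+\frac{10\gamma\sqrt{e^MQe^f}+\gamma^2e^M}{a},\\
I_{DV}(f)-\hat I_{DV}(f)\le\beta+2\log(1+\gamma e^M).
\end{gather*}
If also $\gamma e^M\le1/20$, then $|I_{DV}(f)-\hat I_{DV}(f)|\le\beta+20\gamma e^M$.
\end{corollary}

For a kernel ball, the corresponding leading terms of \cite{source} are of order $\gamma e^M/a$ and $\gamma e^{2M}$. Theorem \ref{th:main} can be far smaller than the corollary. A critic with $Qh^2=O(1)$ and $\mathrm{ESS}(f)$ of order $m$ has $|D(f)|=O(\gamma)$ for small $\gamma$, whatever the value of $M$.

\begin{theorem}[Contraction for the Exponential]\label{th:contraction}
For every $N$ and every nonempty $A\subset\R^N$, with $e^f$ taken coordinatewise,
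\[
\E\sup_{f\in A}\langle\sigma,e^f\rangle\le c_1\cB(A)\sup_{f\in A}\|e^f\|_2,
\qquad
\E\sup_{f\in A}\frac{\langle\sigma,e^f\rangle}{\|e^f\|_2}\le2c_1\cB(A).
\]
\end{theorem}

The proof, in Appendix \ref{app:rad}, has two steps. First, the distributions proportional to $e^{2f}$ can be learned by maximum likelihood at a rate that depends only on $\cB(A)$. Fano's inequality then gives a coarse Hellinger net of them. Second, within a cell of this net, $e^f$ splits into a part that ordinary contraction handles and a remainder that is again an exponential. The remainder has at most twice the complexity and a quarter of the norm, so the split can be iterated. Appendix \ref{app:gen} deduces Theorem \ref{th:main} by clipping each critic at a level determined by the sample and a ghost sample together.

\begin{theorem}[Sharpness]\label{th:lower}
Let $f_0$ be any critic, and let $h=e^{f_0}/Qe^{f_0}$.

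(a) For every $k\ge1$, the empirical distribution $Q_k$ of $k$ samples satisfies
\[
\tfrac12\E|Q_kh-1|\le\omega_Q(f_0,k^{-1/2})\le4\,\E|Q_kh-1|+k^{-1/2}.
\]

(b) Let $Q$ be atomless, $B\ge1$ and $m\ge1$. There is a finite-dimensional feature map with $\|\phi\|_2=1$ such that the class $\F=\{f_0+\langle w,\phi\rangle:\|w\|_2\le B,\ \|w\|_\infty\le1\}$ has the following properties. It satisfies $\hB\le B$, each of its members satisfies $|f-f_0|\le1$, and
\[
\E\sup_{f\in\F}\big(-D(f)\big)_+\ge\tfrac15\,\omega_Q(f_0,B/\sqrt m).
\]
Moreover, with probability at least $0.99$,
\[
\sup_{f\in\F}D(f)\ge D(f_0)+\tfrac12\,\omega_{Q_m}(f_0,B/\sqrt m).
\]
\end{theorem}

Part (a) is a classical type of estimate \cite{klass}, and we include it to interpret Theorem \ref{th:main}. Up to constants and an additive $O(\gamma)$, the term $\omega_Q(f,10\gamma)$ is the error that $f$ would have on its own with about $\gamma^{-2}$ samples. In part (b), the values of $\omega$ on $\F$ are within a factor $e^2$ of those of $f_0$. Hence, at fixed confidence and while $\omega$ stays away from $1$, the dependence of Theorem \ref{th:main} on $B$, on $m$ and on the law of the weights is optimal up to constants.

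\subsection{Training Methodology}
The upper bound in (\ref{eq:dv}) is observable, so it can be built into the objective. For $\gamma<1$, define
\[
\tilde I(f)=P_nf-\log\max_{\lambda>0}\Big\{Q_m\min(e^f,\lambda)-\gamma\sqrt{Q_m\min(e^f,\lambda)^2}\Big\}.
\]
This is a clipped estimate in the spirit of SMILE \cite{song}, with a level chosen separately for each critic. The best level solves the monotone equation $Q_m\min(e^f/\lambda,1)^2=\gamma^2$. An equation of this form is used to tune Huber estimators \cite{wzzz}.

\begin{theorem}\label{th:clip}
Under the assumptions of Theorem \ref{th:main} with $\gamma<1$, with probability at least $1-2\delta$, all $f\in\F$ satisfy
\[
-\beta+\log\big(1-\omega_Q(f,10\gamma)\big)\le I_{DV}(f)-\tilde I(f)\le\beta .
\]
\end{theorem}

For this objective, the partition function contributes nothing in one direction, and its contribution in the other has a nonrandom bound.

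\section{Examples}\label{sec:examples}
\subsection{Spectral Kernel Critics}
The critics of \cite{source} are $f=w^\top\phi$ with cosine features $\phi$ and $\|w\|_2\le W$. For fixed frequencies, (\ref{eq:kernel}) applies. Suppose instead that the frequencies are trained inside a ball of radius $\Omega$. Each critic is a combination of functions $\cos(\xi^\top z+b)$ with $\|\xi\|_2\le\Omega$ and $b\in[0,2\pi]$, and its coefficients have total absolute value at most $\sqrt2\,W$. This family of cosines is symmetric, so ordinary contraction gives
\[
\hB\le\sqrt2\,W\big(\Omega\max_i\|z_i\|_2+\pi\big).
\]

\subsection{Correlated Gaussians}
Let $X$ and $Y$ be standard normal in $\R^d$, as in the experiments of \cite{source}. Consider all Gaussian couplings $N(0,\Sigma)$ of these marginals with canonical correlations $\rho_j\le\rho<1$ and MI at most $I_0$. Their optimal DV critics $f(z)=\frac12z^\top(\mathrm{Id}-\Sigma^{-1})z$ are unbounded, so the theorem of \cite{source} does not apply. By (\ref{eq:kernel}) with $\phi(z)=zz^\top$ and the chi-square tail bound, we may take
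\[
B=\frac{c\sqrt d\,(d+\log(m/\delta))}{1-\rho}.
\]
For a coupling with MI $I=-\frac12\sum_j\log(1-\rho_j^2)$ and for $0<s\le1$, a Gaussian integral and convexity give
\[
Qh^{1+s}=e^{sI}\prod_j(1-s^2\rho_j^2)^{-1/2}\le e^{s(1+s)I_0}.
\]
For $e^{-I_0}\le\varepsilon<1$, apply (\ref{eq:holder}) with $p=1+s$ and $s^2=\log(1/\varepsilon)/I_0$. With the smallest permitted $\gamma$, we obtain $\omega_Q(f,10\gamma)\le\varepsilon$ on the whole family as soon as
\[
m\ge c\,\big(B^2+\log(1/\delta)\big)\exp\Big(\big(\sqrt{I_0}+\sqrt{\log(1/\varepsilon)}\big)^2\Big).
\]
At fixed accuracy the exponent is $I_0+O(\sqrt{I_0})$. A bound based on the variance would have exponent $2I_0$, since $Qh^2=e^{2I}$.

\subsection{A Worst Case for Bounded Critics}
Let $Q$ be atomless, $M\ge1$ and $Q(G)=e^{-2M}$. Put $f_0=M-1$ on $G$ and $f_0=1-M$ elsewhere. Then $Q(h1_G)\ge1/9$, and choosing $v=\min(1,\gamma e^M)1_G$ in (\ref{eq:omega}) gives $\omega_Q(f_0,\gamma)\ge\min(1,\gamma e^M)/9$. By Theorem \ref{th:lower}(b), the two-sided DV rate $Be^M/\sqrt m$ of Corollary \ref{cor:bounded} is attained.

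This example also explains the weights in $\hB$. In the construction of Appendix \ref{app:lower}, perturb $f_0$ only inside $G$. For large $m$, about $k=me^{-2M}$ sample points fall in $G$. Raising the critic by $B/\sqrt k$ at those points raises $D$ by order $B/\sqrt k$, while $D(f_0)$ is of order $1/\sqrt k$. On the other hand, $\Rad_m(\F)=O(B\sqrt k/m)$. So for large $B$ the error is at least of order $e^{2M}\Rad_m(\F)$, and the coefficient in \cite{source} has the right order for the unweighted complexity.

\section{Conclusion}
We have bounded the generalization error of the TUBA and DV estimates in both directions, without a bound on the critics and without logarithmic loss. The hypothesis space enters through one weighted Rademacher complexity, and each critic enters through the concentration of its own weights. The constants are universal but not optimized. Since $\hB$ can exceed $\sqrt m\,\Rad_m$, the bound of \cite{source} may still be smaller for some classes with small $M$. As in that work, the samples from $Q$ are independent. We have not treated estimates that reuse observations across many negative pairs.

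\appendices
\section{Rademacher Complexity}\label{app:rad}
We use three known facts about independent random signs.
\begin{itemize}
\item \emph{Contraction} \cite[Section 4.2]{lt}. If each $\varphi_i:\R\to\R$ is $\ell$-Lipschitz, then
\[
\E\sup_{f\in A}\sum_i\sigma_i\alpha_i\varphi_i(f_i)\le\ell\,\E\sup_{f\in A}\sum_i\sigma_i\alpha_if_i .
\]
In particular, such maps increase $\cB$ by a factor of at most $\ell$.
\item \emph{Concentration} \cite{blm}. If $Z=\sup_{x\in S}\langle\sigma,x\rangle$ and $S$ lies in the Euclidean unit ball, then $\E e^{\lambda(Z-\E Z)}\le e^{2\lambda^2}$ for $\lambda\ge0$. Consequently $\Pr(Z>\E Z+\sqrt{8t})\le e^{-t}$, and any $J$ such variables satisfy
\begin{equation}\label{eq:max}
\E\max_jZ_j\le\max_j\E Z_j+\sqrt{8\log J}.
\end{equation}
\item \emph{Khintchine's inequality.} $\E|\langle\sigma,x\rangle|\ge\|x\|_2/\sqrt2$.
\end{itemize}

\begin{lemma}\label{lem:basic}
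Let $A\subset\R^N$ be nonempty.
\begin{enumerate}
\item[(a)] $\|f-g\|_\infty\le2\cB(A)$ for all $f,g\in A$.
\item[(b)] If real numbers $s_f$ satisfy $|s_f-s_g|\le\|f-g\|_\infty$, then $\cB(\{f-s_f\mathbf 1:f\in A\})\le2\cB(A)$.
\item[(c)] For any indices $i_1,\dots,i_j$, repetitions allowed, $\E\sup_{f\in A}\sum_{l\le j}\sigma_lf_{i_l}\le\cB(A)\sqrt j$.
\item[(d)] If the expectation in (c) is always at most $W\sqrt j$, then $\cB(A)\le\sqrt2\,W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $\alpha$ to be a coordinate vector. For (b), the $s_f$ lie in an interval of length $2\cB(A)$ by (a). They therefore contribute at most $\cB(A)\,\E|\langle\sigma,\alpha\rangle|\le\cB(A)$.

For (c) and (d), let index $i$ occur $j_i$ times, and let $\eta_i$ be the sum of its signs. The $\eta_i$ are independent and symmetric, so the expectation equals $\E\sup_f\sum_i\sigma_i|\eta_i|f_i$ with fresh signs $\sigma_i$. This is at most $\cB(A)\,\E\|\eta\|_2\le\cB(A)\sqrt j$, which proves (c). By Jensen's inequality, Khintchine's inequality and contraction, it is at least $\E\sup_f\sum_i\sigma_i\sqrt{j_i/2}\,f_i$. The vectors $(\sqrt{j_i/j})_i$ are dense among nonnegative unit vectors, which proves (d).
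\end{proof}

Part (d) is the standard equal-norm argument for spaces of type 2. The next lemma provides the coarse net.

\begin{lemma}\label{lem:net}
Let $\cB(A)\le b$ with $b\ge1$, and put $q_f=e^f/\|e^f\|_2$. There is a finite $A_0\subset A$ with $\log|A_0|\le cb^2$ such that each $f\in A$ has some $g\in A_0$ with $\|q_f-q_g\|_2\le1/8$.
\end{lemma}

\begin{proof}
Let $A_0$ be a maximal subset on which the vectors $q_f$ are more than $1/8$ apart. It is finite and has the covering property, so it remains to bound its size.

Let $p_f=q_f^2$, a distribution on $\{1,\dots,N\}$. Fix $f\in A_0$ and draw $i_1,i_2,\dots$ independently from $p_f$. Let $\hat p_j$ be the empirical distribution of the first $j$ draws, and let $\hat f_j$ maximize their likelihood over $A_0$. Then
\[
\KL(p_f\|p_{\hat f_j})\le(p_f-\hat p_j)(\log p_f-\log p_{\hat f_j})=2(\hat p_j-p_f)(\hat f_j-f),
\]
because the normalizing constants cancel. Symmetrization and Lemma \ref{lem:basic}(c) give
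\begin{equation}\label{eq:mle}
\E\,\KL(p_f\|p_{\hat f_j})\le2\,\E\sup_{g\in A}(\hat p_j-p_f)g\le4b/\sqrt j\qquad(j\ge1).
\end{equation}
For any fixed $\hat f_0\in A_0$, Lemma \ref{lem:basic}(a) gives $\KL(p_f\|p_{\hat f_0})\le8b$.

Now replace $f$ by a uniformly random element $F$ of $A_0$. The conditional information $I(F;i_{j+1}\mid i_1,\dots,i_j)$ is at most the expected divergence of $p_F$ from any distribution determined by $i_1,\dots,i_j$. The chain rule therefore gives
\[
I(F;i_1,\dots,i_k)\le8b+\sum_{j=1}^{k-1}\frac{4b}{\sqrt j}\le16b\sqrt k .
\]
Distinct $f,g\in A_0$ satisfy $\KL(p_f\|p_g)\ge\|q_f-q_g\|_2^2>1/64$. Take $k=\lceil512b\rceil^2$. By (\ref{eq:mle}) and Markov's inequality, $\Pr(\hat f_k\ne F)\le1/2$. Fano's inequality yields
\[
\tfrac12\log|A_0|\le16b\sqrt k+\log2\le cb^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:contraction}]
Fix $N$. Let $\Psi(b)$ be the supremum of $\E\sup_{f\in A}\langle\sigma,e^f\rangle$ over all $A\subset\R^N$ such that $\cB(A)\le b$ and $\|e^f\|_2\le1$ for every $f\in A$. Then $\Psi(b)\le\sqrt N$. We claim that
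\begin{equation}\label{eq:recursion}
\Psi(b)\le cb+\tfrac14\Psi(2b)\qquad(b\ge1).
\end{equation}

Take such a set $A$. By Lemma \ref{lem:net}, partition it into cells $A_g$, $g\in A_0$, with $\|q_f-q_g\|_2\le1/8$ for $f\in A_g$. In one cell write, coordinatewise,
\begin{equation}\label{eq:split}
e^f=8q_g\,\frac{e^f}{e^f+8q_g}+r_f,\qquad r_f=\frac{e^{2f}}{e^f+8q_g}.
\end{equation}
In coordinate $i$, the first fraction is a shifted sigmoid of $f_i$, so it is $\frac14$-Lipschitz. The vector $8q_g$ is fixed and has norm $8$. By contraction, the first term contributes at most $2b$ to the expected supremum over the cell.

The remainder $r_f$ is increasing in $e^f$, and $e^f\le q_f\le(q_f-q_g)_++q_g$. Hence
\[
r_f\le q_f\,\frac{q_f}{q_f+8q_g}\le(q_f-q_g)_++\frac{q_f}{8},
\qquad\text{so}\qquad\|r_f\|_2\le\tfrac14 .
\]
The $i$th coordinate of $\log(4r_f)$ is a function of $f_i$ with derivative between $1$ and $2$. Thus $\{\log(4r_f):f\in A_g\}$ is admissible in the definition of $\Psi(2b)$. By (\ref{eq:split}),
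\[
\E\sup_{f\in A_g}\langle\sigma,e^f\rangle\le2b+\tfrac14\Psi(2b).
\]
By (\ref{eq:max}), taking the maximum over the cells adds at most $\sqrt{8\log|A_0|}\le cb$. This proves (\ref{eq:recursion}).

Iterating $l$ times gives $\Psi(b)\le cb\sum_{j<l}2^{-j}+4^{-l}\sqrt N$. Letting $l\to\infty$, we get $\Psi(b)\le2cb$ for $b\ge1$.

For $b<1$, fix $g\in A$. Lemma \ref{lem:basic}(a) gives $e^{f_i}=e^{g_i}\exp(\min(f_i-g_i,2))$, so contraction yields $\Psi(b)\le e^2b$.

Thus $\Psi(b)\le c_1b$ for all $b$. Subtracting a common constant from all $f$ gives the first assertion. Subtracting $s_f=\log\|e^f\|_2$ and using Lemma \ref{lem:basic}(b) gives the second.
\end{proof}

\section{Generalization Error Bounds}\label{app:gen}
Define the discounted partition function
\[
T_\mu(f,\gamma)=\sup\big\{\mu u-\gamma\sqrt{\mu u^2}:\ u\text{ bounded},\ 0\le u\le e^f\big\}.
\]

\begin{lemma}\label{lem:dual}
$T_\mu(f,\gamma)=(1-\omega_\mu(f,\gamma))\,\mu e^f$. For $\gamma\ge1$ this is zero. For $\gamma<1$ the extrema are attained at $v=\min(e^f/\lambda,1)$ and $u=\lambda v$, where $\lambda$ solves $\mu v^2=\gamma^2$.
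\end{lemma}

\begin{proof}
For admissible $u$ and $v$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weak}
\mu u-\gamma\sqrt{\mu u^2}\le\mu(u(1-v))\le\mu(e^f(1-v)).
\end{equation}
For $\gamma\ge1$, equality holds at $u=0$ and $v=1$. For $\gamma<1$, the stated $\lambda$ exists by continuity, and both ends of (\ref{eq:weak}) equal $\lambda\,\mu(v-v^2)$.
\end{proof}

Let $z_1',\dots,z_m'$ be an independent sample from $Q$, with empirical distribution $Q_m'$ and complexity $\hB'$.

\begin{lemma}\label{lem:two}
Let $t\ge1$ and $\gamma\sqrt m\ge c_2(B+\sqrt t)$. With probability at least $1-e^{-t}$, either $\max(\hB,\hB')>B$, or
\[
T_{Q_m'}(f,4\gamma)\le T_{Q_m}(f,\gamma)\qquad\text{for all }f\in\F .
\]
\end{lemma}

\begin{proof}
We may assume $4\gamma<1$, since otherwise the left side is zero. Put $R=4\gamma\sqrt m<\sqrt m$. For each $f$, let $\lambda_f$ be the unique number for which
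\[
v_i=\min(e^{f(z_i)}/\lambda_f,1),\qquad v_i'=\min(e^{f(z_i')}/\lambda_f,1)
\]
satisfy $\sum_i(v_i^2+v_i'^2)=R^2$. Let $\psi(s)=s-s^2/2$ and $\Delta_f=\sum_i(\psi(v_i')-\psi(v_i))$.

\emph{Step 1: a uniform bound on $\Delta_f$.} Let $A\subset\R^{2m}$ be the restriction of $\F$ to both samples, so that $\cB(A)\le\hB+\hB'$. Swap $z_i$ and $z_i'$ according to independent signs. This preserves the joint law, the value of $\cB(A)$, and every $\lambda_f$. Condition on the points before the swaps, and suppose $\cB(A)\le2B$.

The number $\log\lambda_f$ is monotone in $f$ and increases by $s$ when $f$ is replaced by $f+s$. So it satisfies the hypothesis of Lemma \ref{lem:basic}(b). The function $s\mapsto\log\psi(\min(e^s,1))$ is $1$-Lipschitz, because its derivative for $s<0$ is $(1-e^s)/(1-e^s/2)$. Hence the set of vectors $(\log\psi(v_i))_i$, as $f$ ranges over $\F$, has $\cB\le4B$. The same holds for $v'$.

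The vectors $\psi(v)$, $\psi(v')$ and $\psi(v')-\psi(v)$ all have norm at most $R$. Theorem \ref{th:contraction}, applied to each half, and concentration show that
\[
\sup_f\sum_i\sigma_i(\psi(v_i')-\psi(v_i))\le R\,(8c_1B+\sqrt{8t})\le R^2/4
\]
with probability at least $1-e^{-t}$, provided $c_2$ is large enough. So, outside an event of probability $e^{-t}$, either $\cB(A)>2B$ or $\Delta_f\le R^2/4$ for all $f$.

\emph{Step 2: comparison of the two samples.} If $\Delta_f\le R^2/4$, then
\[
\sum_iv_i-\sum_iv_i'(1-v_i')=\frac{R^2}{2}-\Delta_f\ge\frac{R^2}{4}\ge\gamma\sqrt m\,\|v\|_2 .
\]
Use $u=\lambda_fv$ in the definition of $T_{Q_m}$, and use (\ref{eq:weak}) with $v'$, which is admissible at level $4\gamma$. This gives
\begin{align*}
mT_{Q_m}(f,\gamma)&\ge\lambda_f\Big(\sum_iv_i-\gamma\sqrt m\,\|v\|_2\Big)\ge\lambda_f\sum_iv_i'(1-v_i')\\
&=\sum_ie^{f(z_i')}(1-v_i')\ge mT_{Q_m'}(f,4\gamma).\qedhere
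\end{align*}
\end{proof}

To remove the second sample without a variance assumption, we use Feige's inequality \cite{feige}. It states that independent nonnegative variables $\xi_1,\dots,\xi_m$ with mean $1$ satisfy $\Pr(\sum_i\xi_i<m+1)\ge1/13$.

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:clip}]
We show that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:sandwich}
T_Q(f,10\gamma)\le T_{Q_m}(f,\gamma)\le Qe^f\qquad\text{for all }f\in\F .
\end{equation}
This is trivial for $\gamma\ge1$, so assume $\gamma<1$. Put $t=\log(46/\delta)$. Choose $c_0$ so large that Lemma \ref{lem:two} applies to $\gamma/5$, and that $\gamma/5\ge m^{-1/2}$. Apply the lemma at $\gamma$, and at $\gamma/5$ with the samples exchanged. Outside an event $\mathcal E$ of probability at most $2e^{-t}$, the condition $\max(\hB,\hB')\le B$ implies
\begin{equation}\label{eq:both}
T_{Q_m'}(f,4\gamma)\le T_{Q_m}(f,\gamma)\quad\text{and}\quad T_{Q_m}(f,4\gamma/5)\le Q_m'e^f\qquad\text{for all }f\in\F .
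\end{equation}
Fix a first sample with $\hB\le B$ on which (\ref{eq:sandwich}) fails, and fix a critic $f$ for which it fails.

\emph{The left inequality fails.} Then some bounded $u$ with $0\le u\le e^f$ satisfies $Qu-10\gamma\sqrt{Qu^2}>T_{Q_m}(f,\gamma)$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ the second sample satisfies
\[
Q_m'u\ge Qu-2\sqrt{Qu^2/m}\qquad\text{and}\qquad Q_m'u^2\le4Qu^2 .
\]
In that case $T_{Q_m'}(f,4\gamma)\ge Qu-10\gamma\sqrt{Qu^2}$, so (\ref{eq:both}) fails.

\emph{The right inequality fails.} Since $Q_mu\le\sqrt{Q_mu^2}$ for every $u$, we have
\[
Qe^f<T_{Q_m}(f,\gamma)\le(1-\gamma/5)\,T_{Q_m}(f,4\gamma/5).
\]
As $\gamma/5\ge1/m$, it follows that $T_{Q_m}(f,4\gamma/5)>(1+1/m)Qe^f$. By Feige's inequality, $Q_m'e^f\le(1+1/m)Qe^f$ with probability at least $1/13$, and then (\ref{eq:both}) fails.

In both cases, with conditional probability at least $1/13-1/30>1/23$, we have $\hB'\le B$ and (\ref{eq:both}) fails, so $\mathcal E$ occurs. Therefore (\ref{eq:sandwich}) fails with probability at most $\Pr(\hB>B)+46e^{-t}\le2\delta$.

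By Lemma \ref{lem:dual} and $T_{Q_m}(f,\gamma)\le Q_me^f$, (\ref{eq:sandwich}) implies
\begin{equation}\label{eq:ratio}
(1-\omega_Q(f,10\gamma))\,Qe^f\le Q_me^f,\qquad(1-\omega_{Q_m}(f,\gamma))\,Q_me^f\le Qe^f .
\end{equation}
Substituting in (\ref{eq:errors}) proves Theorem \ref{th:main}. Lemma \ref{lem:dual} also gives $\tilde I(f)=P_nf-\log T_{Q_m}(f,\gamma)$, so Theorem \ref{th:clip} follows by taking logarithms in (\ref{eq:sandwich}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
Let $h=e^f/Qe^f$ and $L=e^M/Qe^f$, so that $h\le L\le e^{2M}$. Put $x=Q_mh$. Then $Qh^2\le L$ and $Q_mh^2\le Lx$. By (\ref{eq:holder}) with $p=2$ and by (\ref{eq:ratio}),
\[
x\ge1-10\gamma\sqrt L\qquad\text{and}\qquad x-\gamma\sqrt{Lx}\le1 .
\]
The second inequality gives $x\le(1+\gamma\sqrt L)^2$. Substitute these bounds in (\ref{eq:errors}), and use $-\log(1-s)\le2s$ for $0\le s\le1/2$.
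\end{proof}

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{th:lower}(a)]
For bounded $u$ with $0\le u\le h$, we have $\E|Q_kh-1|\le2Q(h-u)+\sqrt{Qu^2/k}$. Optimizing over $u$ with Lemma \ref{lem:dual} gives the first inequality.

Let $v>0$ attain $\omega_Q(f_0,k^{-1/2})$. Put $\xi_i=h(z_i)-1$ and $V=\sum_{i\le k}v(z_i)^2$. Symmetrization, Khintchine's inequality and the Cauchy--Schwarz inequality give
\[
\E\Big|\sum_i\xi_i\Big|\ge\frac{\E\|\xi\|_2}{2\sqrt2}\ge\frac1{2\sqrt2}\sum_i\E\frac{|\xi_i|v(z_i)}{\sqrt V}\ge\frac k4\,Q(|h-1|v).
\]
The last step uses $\E[V\mid z_i]\le2$ and Jensen's inequality. Finally, $Q(hv)\le Q(|h-1|v)+k^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(b)]
Write $\omega$ and $\hat\omega$ for $\omega_Q$ and $\omega_{Q_m}$ at $(f_0,B/\sqrt m)$. A constant $v$ in (\ref{eq:omega}) shows that both are at least $m^{-1/2}$. Put $\eta=1/(100\sqrt m)$.

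The finite measure $Q+hQ$ is atomless, so it admits finite partitions into arbitrarily small cells. Choose one such that any $m$ cells have total $hQ$-mass at most $\eta$, and such that the sample points fall in distinct cells with probability at least $1-\eta$. Let $\phi(z)$ be the coordinate vector of the cell of $z$. Then $\hB\le B$ by (\ref{eq:kernel}), and $|f-f_0|\le1$ on $\F$.

Suppose that the cells are distinct, and let $s\in[0,1]^m$ satisfy $\|s\|_2\le B$. Then $\F$ contains critics $f^\pm$ that equal $f_0\pm s_i$ on the cell of $z_i$ and equal $f_0$ elsewhere. They satisfy
\[
Qe^{f^+}\le(1+2\eta)Qe^{f_0},\qquad Qe^{f^-}\ge(1-\eta)Qe^{f_0}.
\]

Take $s$ to attain $\hat\omega$. Jensen's inequality gives $\log(Q_me^{f^+}/Q_me^{f_0})\ge\hat\omega$. Hence $D(f^+)-D(f_0)\ge\hat\omega-2\eta\ge\hat\omega/2$, which is the second lower bound.

For the first, let $v$ attain $\omega$, and put
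\[
V=\sum_iv(z_i)^2,\qquad s_i=\frac{B\,v(z_i)}{\sqrt{B^2+V}},\qquad U=1-\frac1m\sum_ih(z_i)e^{-s_i}\le1 .
\]
Since $\E[V\mid z_i]\le2B^2$, Jensen's inequality gives $\E[s_i\mid z_i]\ge v(z_i)/\sqrt3$. Using $Qh=1$ and $1-e^{-s_i}\ge s_i/2$, we obtain $\E U\ge\omega/4$. When the cells are distinct,
\[
\big(-D(f^-)\big)_+\ge\Big(1-\frac{1-U}{1-\eta}\Big)_+\ge(U-\eta)_+ .
\]
Therefore $\E\sup_f(-D(f))_+\ge\E U-2\eta\ge\omega/5$.
\end{proof}

\end{document}
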